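# A Short Convergence Proof for the Customized Proximal Point Algorithms Without Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiang, Peng and Deng introduced a generalized customized proximal point algorithm for minimizing a closed convex function subject to $Ax=b$. We give a short, self-contained proof of their convergence theorem. If a saddle point exists and the parameters satisfy $\alpha\in(0.5,1]$, $r,t>0$ and $rt\ge\alpha^2\rho(A^{\mathrm T}A)$, then the whole sequence converges to a saddle point, and the squared distance between successive iterates is $\mathcal O(1/k)$. Both conclusions follow from one application of the firm nonexpansiveness of the proximal mapping. The corresponding result for separable problems is obtained by scaling. An example shows that the constant in a last-iterate estimate of the original proof has to be changed.

**Keywords** Convex optimization · Customized proximal point algorithm · Averaged mapping · Global convergence · Non-ergodic convergence rate

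**Mathematics Subject Classification** 90C25 · 65K10 · 47H09

## 1 Introduction

### 1.1 Customized Proximal Point Algorithms

The proximal point algorithm (PPA) [1] replaces a monotone problem by a sequence of regularized ones. A customized PPA chooses the regularizing matrix so that these subproblems become easy. We are concerned with the model

$$\min\{\theta(x)\mid Ax=b,\ x\in\mathcal X\},\tag{1.1}$$

in which $\mathcal X\subset\mathbb R^n$ is nonempty, closed and convex, $\theta:\mathcal X\to\mathbb R$ is convex and lower semicontinuous, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$.

He, Yuan and Zhang [2] designed a customized PPA for (1.1) and accelerated it by a relaxation step. Jiang, Peng and Deng [3] removed that step and inserted a parameter $\alpha$ instead. Their generalized customized PPA (gCPPA) generates $w^k=(x^k,\lambda^k)$ by

$$\begin{cases}\lambda^{k+1}=\lambda^k-\frac{\alpha}{t}(Ax^k-b),\\[2pt] x^{k+1}=\arg\min\limits_{x\in\mathcal X}\Big\{\theta(x)+\frac r2\big\|x-x^k-\frac1rA^{\mathrm T}[(1+\alpha)\lambda^{k+1}-\alpha\lambda^k]\big\|^2\Big\}.\end{cases}\tag{1.2}$$

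Their main result [3, Theorems 2.5 and 2.6] asserts global convergence and a non-ergodic $\mathcal O(1/k)$ rate when $\alpha\in(0.5,1)$, $r,t>0$ and $rt\ge\alpha^2\rho(A^{\mathrm T}A)$, where $\rho$ is the spectral radius. They also gave an extension (eCPPA) to the separable model

$$\min\{\theta_1(x)+\theta_2(y)\mid Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y\}.\tag{1.3}$$

### 1.2 Known Convergence Proofs

The proof in [3] starts from a perturbed variational inequality. One computation gives a contraction inequality, and a second one, on second differences of the iterates, addresses the monotonicity of the steps.

Scheme (1.2) is also a Chambolle–Pock iteration [4] with extrapolation parameter $\alpha$. Banert, Upadhyaya and Giselsson [5] proved that it converges when $\alpha>0.5$ and $4rt>\alpha(1+2\alpha)\rho(A^{\mathrm T}A)$, a range containing that of [3]. They treat general convex-concave problems with bilinear coupling, use a Lyapunov function built from function values and successive iterates, and obtain an ergodic rate.

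After a shift of the multiplier index, (1.2) is the linearized augmented Lagrangian method with penalty $\alpha^2/t$ and dual step factor $1/\alpha$. Methods of this type with factors below $2$ were analyzed by Ma [6], He, Ma and Yuan [7], Chen et al. [8] and Bai et al. [9], in part with indefinite proximal terms. The non-ergodic rate in [9] is obtained in a prediction-correction framework.

The analysis closest to ours is that of Deng et al. [10]. They prove contraction in one norm [10, Lemmas 2.1 and 2.2] and, separately, monotonicity of the steps in a second seminorm [10, Lemma 2.5]. For a single block, that seminorm is the one used below. Their contraction argument then requires $rt>\frac{\alpha^3}{2\alpha-1}\rho(A^{\mathrm T}A)$, which excludes part of the range of [3].

For $\alpha=1$, scheme (1.2) is a PPA with a possibly singular metric. Bredies et al. [11] handled such metrics through a Lipschitz property of the resolvent, and we borrow this device. Also for $\alpha=1$, X. Jiang [12, Proposition 4.2] showed, in the setting of semidefinite programming, that the iteration map is averaged in a modified metric for larger step sizes.

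### 1.3 Contributions

The contribution of this paper is the proof, since convergence itself is known. We write (1.2) as $z^{k+1}=Tz^k$ with $z^k=(x^k,\lambda^{k+1})$ and compare the images of two arbitrary points. In a block-diagonal seminorm, the firm nonexpansiveness of the proximal mapping then shows directly that $I-T$ is $\alpha$-cocoercive. The condition $\alpha>0.5$ is the usual step-size restriction for a unit step along such a mapping.

The three-line computation (2.10) thus replaces both the contraction lemma and the monotonicity lemma of the earlier analyses. It needs no Lyapunov function involving objective values, no prediction-correction matrices and no second differences. The boundary case $rt=\alpha^2\rho(A^{\mathrm T}A)$ requires no separate treatment. The remaining steps are the classical argument for averaged mappings [13, Chapter 5] and the passage from monotone, summable steps to a rate, as in He and Yuan [14]. We carry them out in full.

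Section 2 contains the proofs for the gCPPA and the eCPPA. Section 3 gives two one-dimensional examples, and Sect. 4 concludes.

## 2 Convergence of the Two Algorithms

### 2.1 The gCPPA

**Definition 2.1** The set $\mathcal W^*$ of saddle points of (1.1) consists of all $(x,\lambda)\in\mathcal X\times\mathbb R^m$ such that

$$Ax=b,\qquad \theta(x')-\theta(x)\ge(x'-x)^{\mathrm T}A^{\mathrm T}\lambda\quad\forall\,x'\in\mathcal X.\tag{2.1}$$

This is the variational inequality [3, (2.3)] written block by block. Throughout this subsection we assume

$$\mathcal W^*\ne\emptyset,\qquad \alpha\in(0.5,1],\qquad r,t>0,\qquad rt\ge\alpha^2\rho(A^{\mathrm T}A).\tag{2.2}$$

The existence of a saddle point and the lower semicontinuity of $\theta$ are also used in [3]. The boundedness of $\mathcal X$ assumed there is not needed.

For $c\in\mathbb R^n$, let $P(c)$ be the unique minimizer of $\theta(x)+\frac r2\|x\|^2-c^{\mathrm T}x$ over $\mathcal X$. By the standard optimality condition [13, Proposition 12.26], a point $x\in\mathcal X$ equals $P(c)$ if and only if

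$$\theta(x')-\theta(x)\ge(x'-x)^{\mathrm T}(c-rx)\quad\forall\,x'\in\mathcal X.\tag{2.3}$$

Write (2.3) for $c$ with $x'=P(c')$, and for $c'$ with $x'=P(c)$. Adding the two gives the firm nonexpansiveness inequality

$$r\|P(c)-P(c')\|^2\le(P(c)-P(c'))^{\mathrm T}(c-c').\tag{2.4}$$

Put $\sigma=\alpha/t$ and

$$M=rI_n-\alpha\sigma A^{\mathrm T}A,\qquad H=\begin{pmatrix}M&0\\0&\frac1\sigma I_m\end{pmatrix},\qquad G=\begin{pmatrix}M&0\\0&\frac{2\alpha-1}\sigma I_m\end{pmatrix}.$$

By (2.2), we have $0\preceq M\preceq rI_n$ and $G\succeq(2\alpha-1)H\succeq0$. We write $\|z\|_H^2=z^{\mathrm T}Hz$, and likewise for $M$ and $G$.

**Algorithm 2.2: The gCPPA in fixed-point form**

Start from $z^0=(x^0,\lambda^0-\sigma(Ax^0-b))$ and iterate $z^{k+1}=Tz^k$, where

$$T(x,\lambda)=\big(x_+,\ \lambda-\sigma(Ax_+-b)\big),\qquad x_+=P\big(Mx+A^{\mathrm T}(\lambda+\alpha\sigma b)\big).\tag{2.5}$$

**Lemma 2.3** *The iterates of Algorithm 2.2 and of (1.2) are related by $z^k=(x^k,\lambda^{k+1})$. The fixed points of $T$ are exactly the points of $\mathcal W^*$.*

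*Proof* In (1.2) we have $x^{k+1}=P\big(rx^k+A^{\mathrm T}[\lambda^{k+1}+\alpha(\lambda^{k+1}-\lambda^k)]\big)$. Substituting $\lambda^{k+1}-\lambda^k=-\sigma(Ax^k-b)$ gives the formula for $x_+$. The second component of $T$ is the update producing $\lambda^{k+2}$.

Next, $(x,\lambda)$ is fixed if and only if $Ax=b$ and $x=P(rx+A^{\mathrm T}\lambda)$. By (2.3), this is (2.1). □

**Lemma 2.4** *There is a constant $C$, depending only on $A,r,t,\alpha$, with the following property. For any $z,z'\in\mathbb R^{n+m}$, the differences $e=z-z'$ and $e_+=Tz-Tz'$ satisfy*

$$\|e_+\|\le C\|e\|_H,\tag{2.6}$$

$$\|e_+\|_H^2+\|e-e_+\|_G^2\le\|e\|_H^2.\tag{2.7}$$

*Proof* Write $e=(p,q)$ and $e_+=(p_+,q_+)$. By (2.5) and (2.4),

$$q-q_+=\sigma Ap_+,\tag{2.8}$$

$$r\|p_+\|^2\le p_+^{\mathrm T}(Mp+A^{\mathrm T}q).\tag{2.9}$$

Thus $r\|p_+\|\le\|Mp\|+\|A\|\|q\|$ and $\|q_+\|\le\|q\|+\sigma\|A\|\|p_+\|$. Since $\|Mp\|\le\sqrt r\|e\|_H$ and $\|q\|\le\sqrt\sigma\|e\|_H$, we obtain (2.6).

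Using (2.8), then (2.9), then $rI_n=M+\alpha\sigma A^{\mathrm T}A$, we get

$$\begin{aligned}e^{\mathrm T}H(e-e_+)&=p^{\mathrm T}M(p-p_+)+p_+^{\mathrm T}A^{\mathrm T}q\\&\ge p^{\mathrm T}Mp-2p_+^{\mathrm T}Mp+r\|p_+\|^2\\&=\|p-p_+\|_M^2+\alpha\sigma\|Ap_+\|^2.\end{aligned}\tag{2.10}$$

Double this and subtract $\|e-e_+\|_H^2=\|p-p_+\|_M^2+\sigma\|Ap_+\|^2$. The left side becomes $\|e\|_H^2-\|e_+\|_H^2$, and the right side becomes $\|e-e_+\|_G^2$. This is (2.7). □

Fix any $w^*=(x^*,\lambda^*)\in\mathcal W^*$, and set

$$d=\|z^0-w^*\|_H^2,\qquad \delta_k=\|z^k-z^{k+1}\|_H.$$

**Theorem 2.5** *Under (2.2), from any starting point, the sequence $\{w^k\}$ of the gCPPA converges to a point of $\mathcal W^*$. In particular, $\|w^{k+1}-w^k\|\to0$.*

*Proof* Apply (2.7) to the pair $(z^k,w^*)$. It shows that $\|z^k-w^*\|_H$ is nonincreasing and, after summation, that

$$(2\alpha-1)\sum_{k=0}^\infty\delta_k^2\le\sum_{k=0}^\infty\|z^k-z^{k+1}\|_G^2\le d.\tag{2.11}$$

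By (2.6), the mapping $T$ is continuous, $\|z^{k+1}-w^*\|\le C\sqrt d$, and $\|z^k-Tz^k\|\le C\delta_{k-1}\to0$. Hence $\{z^k\}$ has a cluster point $z^\infty$, and $Tz^\infty=z^\infty$. By Lemma 2.3, $z^\infty\in\mathcal W^*$.

We may therefore take $z^\infty$ in place of $w^*$. The sequence $\|z^k-z^\infty\|_H$ is nonincreasing and has a subsequence tending to $0$, so it tends to $0$. By (2.6) again,

$$\|z^{k+1}-z^\infty\|\le C\|z^k-z^\infty\|_H\to0.$$

Since $z^k=(x^k,\lambda^{k+1})$, it follows that $w^k\to z^\infty$. □

**Theorem 2.6** *Under (2.2), the gCPPA satisfies*

$$\|x^k-x^{k+1}\|_M^2+\frac t\alpha\|\lambda^{k+1}-\lambda^{k+2}\|^2\le\frac{d}{(2\alpha-1)(k+1)},\qquad k\ge0,\tag{2.12}$$

*and, even when $M$ is singular,*

$$\|w^k-w^{k+1}\|^2\le\frac{2C^2d}{(2\alpha-1)(k-1)},\qquad k\ge2.\tag{2.13}$$

*Proof* Applied to the pair $(z^k,z^{k+1})$, inequality (2.7) gives $\delta_{k+1}\le\delta_k$. Hence (2.11) yields $(2\alpha-1)(k+1)\delta_k^2\le d$, which is (2.12). By (2.6),

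$$\|w^k-w^{k+1}\|^2\le\|z^k-z^{k+1}\|^2+\|z^{k-1}-z^k\|^2\le2C^2\delta_{k-2}^2,$$

and (2.13) follows. □

These two theorems prove [3, Theorems 2.5 and 2.6]. The constants compare with those of [3] as follows.

- Our $d$ is the constant $\|w^0-w^*\|_Q^2+\frac{t(1-\alpha)}\alpha\|\lambda^1-\lambda^*\|^2$ of [3]. Indeed, for the matrix $Q$ in [3, (2.7)], completing the square gives $\|w^0-w^*\|_Q^2=\|x^0-x^*\|_M^2+t\|\lambda^1-\lambda^*\|^2$.
- By (2.11), for every $\epsilon>0$ some $k\le\lfloor d/\epsilon\rfloor$ satisfies $\|z^k-z^{k+1}\|_G^2<\epsilon$. This is the iteration count given in [3].
- The intermediate estimate [3, (2.37)] reads $\|z^k-z^{k+1}\|_G^2\le d/(k+1)$. Our (2.12) gives the same bound for the multiplier term, and a bound larger by the factor $1/(2\alpha-1)$ for the primal term. Example 3.1 shows that this factor cannot simply be omitted.

### 2.2 The eCPPA for Separable Problems

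**Algorithm 2.7: The eCPPA of [3]**

Given $w^k=(x^k,y^k,\lambda^k)$, compute

$$\begin{cases}\lambda^{k+1}=\lambda^k-\frac\alpha t(Ax^k+By^k-b),\qquad \mu^k=(1+\alpha)\lambda^{k+1}-\alpha\lambda^k,\\[2pt] x^{k+1}=\arg\min\limits_{x\in\mathcal X}\big\{\theta_1(x)+\frac r2\|x-x^k-\frac1rA^{\mathrm T}\mu^k\|^2\big\},\\[2pt] y^{k+1}=\arg\min\limits_{y\in\mathcal Y}\big\{\theta_2(y)+\frac s2\|y-y^k-\frac1sB^{\mathrm T}\mu^k\|^2\big\}.\end{cases}\tag{2.14}$$

The next statement contains [3, Theorems 2.10 and 2.11].

**Theorem 2.8** *Let $\mathcal X,\mathcal Y$ be nonempty closed convex sets, let $\theta_1,\theta_2$ be convex and lower semicontinuous, and let (1.3) have a saddle point. Suppose that $\alpha\in(0.5,1]$, $r,s,t>0$, $rt\ge2\alpha^2\rho(A^{\mathrm T}A)$ and $st\ge2\alpha^2\rho(B^{\mathrm T}B)$. Then the sequence $\{w^k\}$ of the eCPPA converges to a saddle point of (1.3), and $\|w^k-w^{k+1}\|^2=\mathcal O(1/k)$.*

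*Proof* In the variable $\xi=(\sqrt r\,x,\sqrt s\,y)$, problem (1.3) has the form (1.1) with constraint matrix $\hat A=(A/\sqrt r,\ B/\sqrt s)$, and the saddle points correspond. The two proximal terms in (2.14) add up to $\frac12\|\xi-\xi^k-\hat A^{\mathrm T}\mu^k\|^2$. Hence (2.14) is (1.2) with $r$ replaced by $1$. Moreover,

$$\rho(\hat A^{\mathrm T}\hat A)=\rho\Big(\frac{AA^{\mathrm T}}r+\frac{BB^{\mathrm T}}s\Big)\le\frac{\rho(A^{\mathrm T}A)}r+\frac{\rho(B^{\mathrm T}B)}s\le\frac t{\alpha^2}.$$

Thus (2.2) holds, and Theorems 2.5 and 2.6 apply. □

## 3 Numerical Examples

Both examples can be checked by hand and play no part in the proofs. Take $n=m=1$, $\theta=0$, $A=1$, $b=0$, $\mathcal X=[-2,2]$ and $t=\alpha$. Then $\sigma=1$, $M=r-\alpha$ and $\mathcal W^*=\{(0,0)\}$. Also $T(x,\lambda)=(x_+,\lambda-x_+)$, where $x_+$ is the projection of $(Mx+\lambda)/r$ onto $\mathcal X$.

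**Example 3.1** Let $\alpha=0.55$, $r=1.55$ and $w^0=(1,2)$. Then (2.2) holds, $M=1$, $z^0=(1,1)$ and $d=2$. The first iterates are

$$z^1=\Big(\frac2r,\,1-\frac2r\Big),\qquad z^2=\Big(\frac1r,\,1-\frac3r\Big),\qquad x^3=\frac1r-\frac2{r^2}.$$

Since $r^4<6$,

$$\|x^2-x^3\|_M^2=\frac4{r^4}>\frac23=\frac d3.$$

So the bound [3, (2.37)] fails at $K=2$. The slip occurs in the display preceding [3, (2.36)], where completing the square gives the coefficient $-4t(1-\alpha)^2/\alpha$ rather than $4(2-\alpha)t$. The $\mathcal O(1/k)$ assertion of [3, Theorem 2.6] remains valid, by (2.12).

**Example 3.2** As in the bilinear example of [5, Sect. 7], an oscillation marks the end of the admissible range. Let $\alpha=r=0.5$, so that $rt=\alpha^2\rho(A^{\mathrm T}A)$ and $M=0$. Then $T(x,\lambda)=(2\lambda,-\lambda)$ for $|\lambda|\le1$. From $w^0=(0,1)$, the multipliers $\lambda^1,\lambda^2,\dots$ alternate between $1$ and $-1$. Hence Theorem 2.5 does not extend to $\alpha=0.5$.

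## 4 Conclusions

Under (2.2), the gCPPA iterates a mapping that is averaged in a block-diagonal seminorm, and one application of firm nonexpansiveness proves this. Comparing an iterate with a saddle point gives convergence of the whole sequence, while comparing it with the next iterate gives the non-ergodic rate. The eCPPA is the same algorithm in scaled variables.
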